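\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\par\bigskip\noindent\underline{\textit{#1}}\par\nopagebreak\medskip}
\allowdisplaybreaks

\begin{document}

\title{Testing first-order intensity models with covariates in Poisson and non-Poisson point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intensity of a point process is often modelled as an unknown function of spatial covariates. Borrajo, Gonz\'alez-Manteiga and Mart\'inez-Miranda proposed an $L^2$ statistic to test this model and stated a normal limit for planar Poisson processes. We correct its normalisation and prove the limit for a class that includes cluster, Cox and determinantal processes, with multi-dimensional covariates and no smoothness of the intensity. We give a Berry--Esseen bound, and a matching lower bound for the usual bandwidths in the plane. We then construct a version of the statistic with a Student limit that depends neither on the unknown function nor on the interaction between events. The resulting test attains the minimax separation rate of the Poisson problem.
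\end{abstract}

\section{Introduction}
Point patterns in ecology, forestry, epidemiology and geology usually come with maps of explanatory variables, see \cite{BRT}. A basic question is whether those maps account for the first-order intensity $\lambda$, whose integral over a set is the expected number of events in it.

Kernel estimation of $\lambda$ goes back to \cite{Diggle}, and \cite{Cucala} obtained consistency by normalising the estimator to a density. Covariates were treated parametrically by \cite{Waag}, among others. \cite{Guan} and \cite{Bad12} studied the non-parametric model
\begin{equation}\label{eq:model}
\lambda(x)=\rho(Z(x)),\qquad x\in W,
\end{equation}
where the covariate $Z$ is known on the window $W$ and $\rho$ is unspecified.

To check \eqref{eq:model}, \cite{BGM} use the squared $L^2$-distance $T$ between two kernel estimators. Their Theorem 3.1 asserts that $T$ is asymptotically normal under the null hypothesis, for a planar Poisson process and a scalar covariate. They leave the theory for interacting events open. The later article \cite{BGM24} also assumes a Poisson process. We have not compared its formulas, and all statements quoted here refer to the arXiv text.

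Among related results, \cite{Hall} proved the central limit theorem for the integrated squared error of a density estimator from independent data. \cite{HK} proved one for the product density estimator of a stationary Brillinger-mixing process, and \cite{BL} treated determinantal processes. \cite{DM} test the significance of one further covariate by random shifts, without a model for the interaction, and assess the level by simulation. \cite{FLR} give minimax tests of homogeneity for a Poisson process. We know of no rate of convergence for $T$, no limit theorem for it without the Poisson assumption, and no test of \eqref{eq:model} with proved level and optimal power under unknown interaction.

This paper provides all three. Theorem \ref{th:main} replaces the theorem of \cite{BGM}, whose normalisation turns out to be incorrect. It holds for dependent events, under the null hypothesis and under alternatives, and it gives the exact order of the error. Theorems \ref{th:student} and \ref{th:minimax} give a calibration that estimates neither $\rho$ nor the interaction, and show that its separation rate is optimal.

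Section 2 contains two examples that explain what has to be repaired. Section 3 defines the statistics and states the results. Section 4 checks the conditions for standard models, Section 5 gives two extensions and Section 6 concludes. The theorems are proved in the appendices.

\section{Motivating examples}\label{sec:mot}
Let $W$ be the unit disc, $Z(x)=|x|^2$ and $\lambda=m\lambda_0$. The density $\lambda_0$ is $\rho_0(Z)$, with $\rho_0$ of class $C^2$ and compactly supported in $(0,1)$. Compute $T$, defined in \eqref{eq:T} below, with Epanechnikov kernels, $H=h^2I_2$ and $h=b=m^{-1/5}$. We write $R(f)=\int f^2$.

Suppose first that the process is Poisson. Given $N=n\ge1$ events, the locations are independent, so
\[
E[T\mid N=n]\le C\{h^4+b^4+n^{-1}(h^{-2}+b^{-1})\},\qquad\text{and hence}\qquad T=O_P(m^{-3/5}).
\]
The centring in Theorem 3.1 of \cite{BGM} is $O(m^{-1}h^{-2}+h^2)=O(m^{-2/5})$. Its variance is at least $2E[N^{-1}1_{\{N>0\}}]h^{-2}R(\lambda_0)R(K)\asymp m^{-3/5}$. The standardised statistic of that theorem is therefore $O_P(m^{-1/10})$, and its limit is zero instead of $N(0,1)$. The same holds if the window is taken to be $\mathbb R^2$.

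Now take a Poisson process with intensity $\lambda/2$ and duplicate each event. The intensity is still $\lambda$, and duplication leaves $T$ unchanged. By Theorem \ref{th:main}, $mh^2T$ tends in probability to $R(K)$ in the first example and to $2R(K)$ in the second. Critical values that are correct for the Poisson process thus reject a true model with probability tending to one, even with clusters of only two points.

\section{The proposed method}

\subsection{Previous background}
Fix a bounded Borel set $W\subset\mathbb R^d$ of positive volume and a Borel map $Z:W\to\mathbb R^p$. Let $X$ be a point process on $W$, viewed as a counting measure, with events $X_1,\dots,X_N$. Multiple points are allowed, and $N$ has all moments. Put
\[
m=EN,\qquad \lambda_0=\lambda/m,\qquad \Lambda(dx)=\lambda(x)dx,\qquad \bar X=X-\Lambda .
\]
For any measure $\nu$ we write $\nu(f)=\int f\,d\nu$. Convolution is denoted by $\circ$. The symbol $\|\cdot\|$ is the Lebesgue $L^2$ norm, and $\|\cdot\|_0$ is the norm of $L^2(\lambda_0)$ or $L^2(\lambda_0\otimes\lambda_0)$. Functions on $W$ are extended by zero.

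The cumulant measure $c_n$ of $X$ is the symmetric signed measure on $W^n$ that assigns to $B_1\times\dots\times B_n$ the joint cumulant of $X(B_1),\dots,X(B_n)$. For bounded functions on $W^2$ define
\[
\langle f,f'\rangle_\Gamma=\frac1{m^2}\int f(x,y)f'(x',y')\,c_2(dx,dx')\,c_2(dy,dy'),\qquad \|f\|_\Gamma^2=\langle f,f\rangle_\Gamma .
\]
For a Poisson process $c_n$ is $\Lambda$ placed on the diagonal, so $\|f\|_\Gamma=\|f\|_0$.

Let $G$ be the image under $Z$ of Lebesgue measure on $W$, and let $g^\star$ be its density when there is one. Let $\nu_z$ be the conditional law of a uniform point of $W$ given $Z=z$. Then $\Pi f(x)=\nu_{Z(x)}(f)$ is the orthogonal projection of $L^2(W)$ onto the functions of $Z$. We set
\[
\rho_0(z)=\nu_z(\lambda_0),\qquad \delta=\lambda_0-\Pi\lambda_0,\qquad \omega_t(z)=\sup_x\nu_z(x+[-t,t]^d),
\]
with $\rho_0=0$ where $g^\star=0$.

\subsection{The test}
Model \eqref{eq:model} is the hypothesis $H_0:\delta=0$. Take kernels $K$ on $\mathbb R^d$ and $L$ on $\mathbb R^p$. Put $K_H(x)=|H|^{-1/2}K(H^{-1/2}x)$, $L_b(z)=b^{-p}L(z/b)$ and $p_H=K_H\circ1_W$. The statistic of \cite{BGM}, with the covariate estimator written as in their Section 6.1, is
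\begin{equation}\label{eq:T}
T=\int_W\Big(\frac1N\sum_{i=1}^Na(x,X_i)\Big)^2dx,\qquad
a(x,y)=\frac{K_H(x-y)}{p_H(x)}-\frac{L_b(Z(x)-Z(y))}{g^\star(Z(y))},
\end{equation}
with $T=0$ if $N=0$.

The null law of $T$ depends on the smoothing bias and on the interaction. To remove both we split the window into interlaced parts. Fix $J\ge3$ and lengths $0\le r<\ell<h$, and write $K_h$ for $K_H$ with $H=h^2I_d$.
\begin{enumerate}
\item Tile $\mathbb R^d$ by a grid of cubes $x+[0,\ell)^d$ with a uniformly random shift. Call $x+[0,\ell-r)^d$ the core of the cube.
\item Give the cubes independent uniform labels in $\{1,\dots,J\}$. The shift, the labels and $X$ are independent. Let $W_j$ be the part of $W$ covered by cores with label $j$, and let $\xi_j=1_{W_j}$.
\item With the convention $0/0=0$, compute $Y_j(x)=\sum_ia_j(x,X_i)$ for $x\in\mathbb R^d$, where
\[
a_j(x,y)=\xi_j(y)\Big\{K_h(x-y)-\frac{\nu_{Z(y)}\big(\xi_jK_h(x-\cdot)\big)}{\nu_{Z(y)}(W_j)}\Big\}.
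\]
\item Form the $I=J(J-1)/2$ numbers $U_{ij}=\int Y_iY_j$, $i<j$. Let $\bar U$ and $s_U$ be their sample mean and sample standard deviation, and put $\mathcal T=\sqrt I\,\bar U/s_U$.
\end{enumerate}
We reject $H_0$ when $\mathcal T$ exceeds the $1-\alpha$ quantile of Student's law $t_{I-1}$.

The $Y_j$ are smoothed residual fields in the spirit of \cite{Bad05} and \cite{DM}, here centred exactly under $H_0$. Inference from a fixed number of nearly independent groups follows \cite{IM}. Studentising pairwise inner products is due to \cite{Li}, for independent high-dimensional vectors.

\subsection{Asymptotic properties and calibration}
Limits are taken as $m\to\infty$, with deterministic bandwidths. The law of $X$, including $\lambda_0$, may change with $m$, but the constants below may not. The results are therefore uniform over the processes that satisfy the conditions.
\begin{itemize}
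\item[(A.1)] $\lambda_0\le C_0$, and $\Var X(f)\ge\Lambda(f^2)/C_0$ for all bounded $f$.
\item[(A.2)] There are constants $\gamma_n$ with $|c_n|(B\times W^{n-1})\le\gamma_n\Lambda(B)$ for all $n\ge2$ and all Borel $B$.
\item[(A.3)] $K$ and $L$ are bounded symmetric densities, and $p_H\ge1/C_0$ on $W$.
\item[(A.4)] $H$ is symmetric positive definite, $H\to0$, $b\to0$, and $D:=|H|^{-1/2}+b^{-p}=o(m)$.
\item[(A.5)] $g^\star$ exists and $1/C_0\le g^\star(Z(x))\le C_0$ on $W$.
\item[(A.6)] $\nu_z$ has no atoms, for $G$-almost every $z$.
\end{itemize}
We write (A.2$'$) for (A.2) with $\gamma_n=C_0^nn!$.

Condition (A.2) is a non-stationary form of Brillinger mixing. For $d=2$ and $p=1$, (A.4) is the full bandwidth range of \cite{BGM}. The boundedness requirements and (A.6) are not in their list. Conditions (A.3) and (A.5) control the denominators in \eqref{eq:T}, and (A.6) excludes cases such as $Z(x)=x$, where the model is vacuous. Section \ref{sec:cov} shows how to dispense with (A.5) and (A.6). No continuity of $\rho$ or $Z$ is assumed.

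Define
\begin{gather*}
k(y,y')=\int_Wa(x,y)a(x,y')dx,\qquad \beta(x)=\int_Wa(x,y)\lambda_0(y)dy,\\
u(y)=\int_Wa(x,y)\beta(x)dx-R(\beta),
\end{gather*}
and
\begin{equation}\label{eq:musigma}
\mu_T=R(\beta)+\frac1{m^2}\int k\,dc_2,\qquad
\sigma_T^2=\frac{4\Var X(u)+2\|k\|_\Gamma^2}{m^2}.
\end{equation}
For a random variable $V$ let $d_K(V)=\sup_t|P(V\le t)-\Phi(t)|$, where $\Phi$ is the standard normal distribution function. Put $\Delta_m=d_K((T-\mu_T)/\sigma_T)$.

\begin{theorem}\label{th:main}
Assume (A.1) to (A.6). Whether or not $H_0$ is true, the following hold.
\begin{enumerate}
\item[(i)] $(T-\mu_T)/\sigma_T\to N(0,1)$ in distribution.
\item[(ii)] Under (A.2$'$), for all large $m$,
\[
\Delta_m\le C\big\{D^{-1/2}+(D/m)^{1/2}\big\},
\]
where $C$ depends only on $C_0$, $W$, $K$ and $L$.
\item[(iii)] If, in addition, $D^2=o(m)$, $\|\beta\|_\infty\to0$ and $R(\beta)=O(D/m)$, then $\Delta_m\asymp D^{-1/2}$.
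\item[(iv)] If $X$ is Poisson and $\lambda_0$ is fixed, then $\mu_T=R(\beta)+m^{-1}\int k(y,y)\lambda_0(y)dy$ and
\[
\sigma_T^2=\frac4m\int u^2\lambda_0+\frac{2+o(1)}{m^2}\Big\{|H|^{-1/2}R(K\circ K)R(\lambda_0)+b^{-p}R(L\circ L)R(\rho_0)\Big\}.
\]
\end{enumerate}
\end{theorem}

For instance, take the intensity of Section \ref{sec:mot} with the usual estimation bandwidths $h\asymp m^{-1/6}$ and $b\asymp m^{-1/5}$. Then $D\asymp m^{1/3}$ and $\|\beta\|_\infty=O(m^{-1/3})$. Hence $\Delta_m\asymp m^{-1/6}$ for every process with this intensity that satisfies (A.1) and (A.2$'$).

The quantities in \eqref{eq:musigma} are unknown in practice, so we calibrate with $\mathcal T$. This needs two more conditions.
\begin{itemize}
\item[(A.7)] $K$ is a bounded symmetric density supported in $[-1,1]^d$. Moreover $h\to0$, $mh^d\to\infty$, $\ell/h\to0$ and $r/\ell\to0$.
\item[(A.8)] $|c_2|\{(x,y):|x-y|_\infty>r\}=o(mh^{d/2})$.
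\end{itemize}
Thus $r$ is an upper bound for the effective range of correlation. Let $\bar K(x,y)=(K_H\circ K_H)(x-y)$ on $W^2$, here with $H=h^2I_d$.

\begin{theorem}\label{th:student}
Assume (A.1), (A.2) and (A.6) to (A.8). Then $\|\bar K\|_\Gamma\asymp h^{-d/2}$, and the following hold.
\begin{enumerate}
\item[(i)] Under $H_0$, $\mathcal T\to t_{I-1}$ in distribution.
\item[(ii)] Suppose that $\delta\ne0$, that
\begin{equation}\label{eq:alt}
\|K_h\circ\delta-\delta\|^2+\int_W\omega_\ell(Z)\delta^2=o(\|\delta\|^2),
\end{equation}
and that $\sqrt I\,m\|\delta\|^2/(J\|\bar K\|_\Gamma)\to\vartheta\in[0,\infty]$. If $\vartheta<\infty$, then $\mathcal T$ converges to the non-central $t_{I-1}$ law with parameter $\vartheta$. If $\vartheta=\infty$, then $\mathcal T\to\infty$ in probability.
\end{enumerate}
In particular, the test is consistent against every fixed bounded $\lambda_0$ that violates $H_0$.
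\end{theorem}

Let $\|\cdot\|_{s,W}$ be the $L^2$ Sobolev norm of order $s$ on $W$. In the next result only the departure $\delta$ has to be smooth.

\begin{theorem}\label{th:minimax}
Let $W$ be a Lipschitz domain and $s>d/4$. Put $h=m^{-2/(4s+d)}$ and $\epsilon_m=m^{-2s/(4s+d)}$.
\begin{enumerate}
\item[(i)] Assume the conditions of Theorem \ref{th:student}, and that for some $q_0\ge1$
\begin{equation}\label{eq:omega}
\int_W\omega_t(Z(x))^{q_0}dx=O(t^d)\qquad(t\to0).
\end{equation}
Then the power tends to one whenever $\|\delta\|_{s,W}=O(1)$ and $\|\delta\|/\epsilon_m\to\infty$.
\item[(ii)] Suppose that, on some ball in $W$, $Z$ is $C^\infty$ with derivative of rank $p<d$. There are $c,C>0$ with the following property for small $\tau>0$ and large $m$. For every test there is a Poisson alternative with $\lambda_0\le2/|W|$, $\|\delta\|_{s,W}\le1$ and $\|\delta\|\ge c\tau\epsilon_m$, under which the rejection probability exceeds that under the homogeneous Poisson process by at most $C\tau^2$.
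\end{enumerate}
\end{theorem}

So the rate attained with unknown $\rho$ and unknown interaction cannot be improved even when the process is known to be Poisson.

\section{Illustrative examples}
Poisson processes satisfy (A.2$'$), and (A.8) with $r=0$. Every Cox process satisfies $\Var X(f)\ge\Lambda(f^2)$, by conditioning on its random intensity. We assume $\lambda_0\le C_0$ throughout this section.

\medskip\noindent\textit{Neyman--Scott processes.} Let the parents be Poisson. Given the parents, let the clusters be independent Poisson processes with mean size at most $C$. Their shapes are arbitrary, so location-dependent thinning is included. If $\mathsf Q$ is the intensity measure of the clusters $\chi$, then $c_n=\int\chi^{\otimes n}\,\mathsf Q(d\chi)$. With $P$ a Poisson variable of mean $C$, Mecke's formula gives
\[
c_n(B\times W^{n-1})\le\Lambda(B)E(1+P)^{n-1}\le\Lambda(B)(n-1)!\,Ee^{1+P}.
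\]
Hence (A.1) and (A.2$'$) hold. So does (A.8) if the clusters have diameter at most $r$.

\medskip\noindent\textit{Determinantal processes.} Let the kernel $\mathcal C$ be Hermitian, with spectrum in $[0,1-c]$ and $\sup_x\int|\mathcal C(x,y)|dy\le C$. Then $\int|\mathcal C(x,y)|^2dy\le(1-c)\lambda(x)$ almost everywhere. Therefore
\[
\Var X(f)=\Lambda(f^2)-\iint f(x)f(y)|\mathcal C(x,y)|^2dxdy\ge c\Lambda(f^2).
\]
Up to sign, the factorial cumulant density of order $j\ge2$ is a sum of $(j-1)!$ cyclic products of $\mathcal C$. By Schur's test, each has absolute integral at most $C^{j-2}\Lambda(B)$ over $B\times W^{j-1}$. Now $c_n$ is a sum, over the partitions $\pi$ of $\{1,\dots,n\}$, of factorial cumulant measures of order $|\pi|$ placed on diagonals. Since $\sum_\pi|\pi|!\le2^nn!$, (A.2$'$) follows.

\medskip\noindent\textit{Log-Gaussian Cox processes.} Suppose that the pair correlation $g$ satisfies $g\le C$ and $\sup_x\int|g(x,y)-1|\lambda(y)dy\le C$. The factorial cumulant densities are $\prod_i\lambda(x_i)$ times a sum, over connected graphs, of products of $g-1$ along the edges. Integrating along a spanning tree of each graph gives (A.2).

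\medskip
In any of these models, if $|g(x,y)-1|\le C\exp(-cm^{1/d}|x-y|)$, then (A.8) holds with $r$ a large multiple of $m^{-1/d}\log m$. This is compatible with the bandwidth of Theorem \ref{th:minimax} for every $s>d/4$.

As for the covariate, the co-area formula gives (A.6) whenever $Z$ is Lipschitz with derivative of rank $p<d$ almost everywhere. For $Z(x)=|x|^2$ on the disc we have $g^\star=\pi$ and $\omega_t(Z(x))\le C\min(1,t/|x|)$. Thus (A.5) holds, and so does \eqref{eq:omega} with $q_0=3$.

\section{Extensions}
\subsection{Arbitrary bounded covariates}\label{sec:cov}
Conditions (A.5) and (A.6) can be dropped if $g^\star$ is replaced in \eqref{eq:T} by its smoothed version $g_b^\star(z)=\int_WL_b(Z(x)-z)dx$. Define $\mu_T$, $\sigma_T$ and $\Delta_m$ accordingly.

\begin{corollary}\label{cor}
Let $Z$ be any bounded Borel map and assume (A.1) to (A.3). Let $L$ have compact support and a positive lower bound on a ball $B(0,t_0)$. Suppose that $H\to0$, $b\to0$, $b^{-p}=o(|H|^{-1/2})$ and
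\[
M:=D+\sup_{y\in W}G\big(B(Z(y),t_0b)\big)^{-1}=o(m).
\]
Then $\Delta_m\to0$. Under (A.2$'$), $\Delta_m=O(D^{-1/2}+(M/m)^{1/2})$.
\end{corollary}

If $W$ is a Lipschitz domain and $Z$ is Lipschitz, then $M\le D+Cb^{-d}$. This covers the distance to the nearest geological fault, used by \cite{BGM}. For $d=2$, $p=1$, $h\asymp m^{-1/6}$ and $b\asymp m^{-1/5}$, the bound is again $O(m^{-1/6})$.

\subsection{Increasing domains}
Condition (A.2) and the variance bound in (A.1) are unchanged by dilations. The theorems therefore apply, after rescaling to $W$, to a process observed on $tW$ with covariate $Z(\cdot/t)$, as $t\to\infty$. If the original intensity is of order one, a fixed interaction range becomes a range of order $m^{-1/d}$.

\section{Concluding remarks}
With the normalisation \eqref{eq:musigma}, $T$ is asymptotically normal for a broad class of dependent processes. For standard planar bandwidths and the intensity of Section \ref{sec:mot}, the error has exact order $m^{-1/6}$. The statistic $\mathcal T$ gives a test of \eqref{eq:model} with tabulated critical values and the optimal separation rate.

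We do not claim that the term $(D/m)^{1/2}$ is sharp when $D\gg\sqrt m$. We have not studied data-driven bandwidths, the smooth bootstrap of \cite{BGM}, or finite-sample performance. The test based on $\mathcal T$ is randomised, it needs an upper bound for the correlation range, and its optimal bandwidth depends on $s$.

\begin{thebibliography}{99}
\bibitem[Baddeley et~al.(2012)]{Bad12} A. Baddeley, Y.-M. Chang, Y. Song and R. Turner. Nonparametric estimation of the dependence of a spatial point process on spatial covariates. \emph{Statistics and Its Interface}, 5:221--236, 2012.
\bibitem[Baddeley et~al.(2015)]{BRT} A. Baddeley, E. Rubak and R. Turner. \emph{Spatial Point Patterns: Methodology and Applications with R}. CRC Press, 2015.
\bibitem[Baddeley et~al.(2005)]{Bad05} A. Baddeley, R. Turner, J. M{\o}ller and M. Hazelton. Residual analysis for spatial point processes. \emph{J. R. Stat. Soc. B}, 67:617--666, 2005.
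\bibitem[Biscio and Lavancier(2016)]{BL} C.A.N. Biscio and F. Lavancier. Brillinger mixing of determinantal point processes and statistical applications. \emph{Electron. J. Stat.}, 10:582--607, 2016.
\bibitem[Borrajo et~al.(2017)]{BGM} M.I. Borrajo, W. Gonz\'alez-Manteiga and M.D. Mart\'inez-Miranda. Testing first-order intensity model in non-homogeneous Poisson point processes with covariates. arXiv:1709.07716, 2017.
\bibitem[Borrajo et~al.(2024)]{BGM24} M.I. Borrajo, W. Gonz\'alez-Manteiga and M.D. Mart\'inez-Miranda. Goodness-of-fit test for point processes first-order intensity. \emph{Comput. Statist. Data Anal.}, 194:107929, 2024.
\bibitem[Cucala(2006)]{Cucala} L. Cucala. \emph{Espacements bidimensionnels et donn\'ees entach\'ees d'erreurs dans l'analyse des processus ponctuels spatiaux}. PhD thesis, Toulouse I, 2006.
\bibitem[Diggle(1985)]{Diggle} P.J. Diggle. A kernel method for smoothing point process data. \emph{J. R. Stat. Soc. C}, 34:138--147, 1985.
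\bibitem[D\"oring et~al.(2022)]{DJS} H. D\"oring, S. Jansen and K. Schubert. The method of cumulants for the normal approximation. \emph{Probab. Surveys}, 19:185--270, 2022.
\bibitem[Dvo\v{r}\'ak and Mrkvi\v{c}ka(2022)]{DM} J. Dvo\v{r}\'ak and T. Mrkvi\v{c}ka. Nonparametric testing of the covariate significance for spatial point patterns under the presence of nuisance covariates. arXiv:2210.05424, 2022.
\bibitem[F\'eray et~al.(2016)]{FMN} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali. \emph{Mod-$\phi$ Convergence}. Springer, 2016.
\bibitem[Fromont et~al.(2011)]{FLR} M. Fromont, B. Laurent and P. Reynaud-Bouret. Adaptive tests of homogeneity for a Poisson process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47:176--213, 2011.
\bibitem[Guan(2008)]{Guan} Y. Guan. On consistent nonparametric intensity estimation for inhomogeneous spatial point processes. \emph{J. Amer. Statist. Assoc.}, 103:1238--1247, 2008.
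\bibitem[Hall(1984)]{Hall} P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}, 14:1--16, 1984.
\bibitem[Heinrich and Klein(2011)]{HK} L. Heinrich and S. Klein. Central limit theorem for the integrated squared error of the empirical second-order product density and goodness-of-fit tests for stationary point processes. \emph{Stat. Risk Model.}, 28:359--387, 2011.
\bibitem[Ibragimov and M\"uller(2010)]{IM} R. Ibragimov and U.K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.}, 28:453--468, 2010.
\bibitem[Ingster and Suslina(2003)]{IS} Yu.I. Ingster and I.A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Leonov and Shiryaev(1959)]{LS} V.P. Leonov and A.N. Shiryaev. On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.}, 4:319--329, 1959.
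\bibitem[Li(2022)]{Li} J. Li. Finite sample $t$-tests for high-dimensional means. arXiv:2203.08786, 2022.
\bibitem[McLean(2000)]{McL} W. McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.
\bibitem[Nourdin and Peccati(2009)]{NP} I. Nourdin and G. Peccati. Stein's method and exact Berry--Esseen asymptotics for functionals of Gaussian fields. \emph{Ann. Probab.}, 37:2231--2261, 2009.
\bibitem[Rudzkis et~al.(1978)]{RSS} R. Rudzkis, L. Saulis and V. Statulevi\v{c}ius. A general lemma on probabilities of large deviations. \emph{Lithuanian Math. J.}, 18:226--238, 1978.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix A - Proof of Theorem \ref{th:main} and Corollary \ref{cor}}
Positive constants $c,C$ may change from line to line. They depend neither on $m$ nor on the order $n$ of a cumulant.

By (A.1), (A.2) and the Cauchy--Schwarz inequality for $|c_2|$, we have $c_2(f\otimes f')=m\langle f,\Gamma f'\rangle_0$ for a self-adjoint operator $\Gamma$ on $L^2(\lambda_0)$ with $C_0^{-1}\le\Gamma\le\gamma_2$. The form $\langle\cdot,\cdot\rangle_\Gamma$ is continuous on $L^2(\lambda_0\otimes\lambda_0)$ for the same reason, and it agrees with the form of $\Gamma\otimes\Gamma$ on product functions. Hence
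\begin{equation}\label{eq:equiv}
\Var X(f)\asymp m\|f\|_0^2,\qquad \|\cdot\|_\Gamma\asymp\|\cdot\|_0 .
\end{equation}

After the first step below, the proof uses only the following properties of $a$, for numbers $D\le M$ with $D\to\infty$ and $M=o(m)$:
\begin{gather}
\sup_y\int_W|a(x,y)|dx+\sup_x\int_W|a(x,y)|dy\le C,\qquad |a|\le CM,\label{eq:P1}\\
\int k(y,y)\lambda_0(y)dy\le CD,\qquad \|k\|_0^2\ge cD.\label{eq:P2}
\end{gather}

\step{The kernel of $T$}
We check these properties with $M=D$. Let $A_K$ and $A_L$ be the integral operators on $L^2(W)$ whose kernels are the two fractions in \eqref{eq:T}. The kernels are non-negative and at most $CK_H(x-y)$ and $CL_b(Z(x)-Z(y))$, respectively. Since $g^\star$ is bounded, \eqref{eq:P1} holds, and so $k(y,y)\le CD$. It remains to evaluate $\|k\|_0$.

Put $\bar L(x,y)=(L_b\circ L_b)(Z(x)-Z(y))$. We claim that
\begin{equation}\label{eq:overlap}
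\Omega:=\iint_{W^2}\bar K\bar L=o(D).
\end{equation}
Fix $t>0$. Pairs with $|x-y|_\infty>t$ contribute $o(b^{-p})$, because $\bar L\le Cb^{-p}$ and $H\to0$. For the other pairs use $\bar K\le C|H|^{-1/2}$. Tile space by cubes $Q$ of side $t$, and let $Q^+$ be the concentric cube of side $3t$. Young's inequality gives
\[
\sum_Q\iint_{(Q^+\cap W)^2}\bar L\le\sum_Q\int\{g^\star(z)\nu_z(Q^+)\}^2dz\le C\int\omega_{2t}\,dG .
\]
By (A.6) and dominated convergence this tends to zero with $t$, which proves \eqref{eq:overlap}.

Identify operators with their kernels, and put $k_K=A_K^*A_K$ and $k_L=A_L^*A_L$. Then $k=k_K+k_L-A_K^*A_L-A_L^*A_K$. Both $k_K$ and $A_KA_K^*$ are pointwise at most $C\bar K$, and both $k_L$ and $A_LA_L^*$ are at most $C\bar L$. So $\langle k_K,k_L\rangle$ and $\|A_K^*A_L\|^2=\langle A_KA_K^*,A_LA_L^*\rangle$ are at most $C\Omega$. Therefore
\[
\|k\|_0^2=\|k_K\|_0^2+\|k_L\|_0^2+o(D).
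\]

For the first term, $|k_K-\bar K|\le C|H|^{-1/2}$ and
\[
\iint_{W^2}|k_K-\bar K|\le\int_{\mathbb R^d}|1_W-p_H^2|\to0 .
\]
Hence $\|k_K-\bar K\|_0^2=o(D)$. For the second, a change of variables gives $\|k_L\|_0^2=\iint\tilde k(z,z')^2\rho_0(z)\rho_0(z')dzdz'$, where
\[
\tilde k(z,z')=\int L_b(v-z)L_b(v-z')\frac{g^\star(v)}{\sqrt{g^\star(z)g^\star(z')}}\,dv\qquad\text{on }\{g^\star>0\}^2 .
\]
The fraction differs from one by at most $C|g^\star(v)-g^\star(z)|+C|g^\star(v)-g^\star(z')|$. By continuity of translations in $L^1$, the function $\tilde k(z,z')-(L_b\circ L_b)(z-z')$ tends to zero in $L^1(\{g^\star>0\}^2)$. It is bounded by $Cb^{-p}$, so its squared $L^2$ norm is $o(D)$.

Let $\phi=(K\circ K)^2/R(K\circ K)$ and $\psi=(L\circ L)^2/R(L\circ L)$. We have shown that
\begin{equation}\label{eq:knorm}
\|k\|_0^2=|H|^{-1/2}R(K\circ K)\langle\lambda_0,\phi_H\circ\lambda_0\rangle+b^{-p}R(L\circ L)\langle\rho_0,\psi_b\circ\rho_0\rangle+o(D).
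\end{equation}
For fixed $\lambda_0$ the inner products tend to $R(\lambda_0)$ and $R(\rho_0)$, which proves (iv). In general, $\phi$ and $\psi$ are densities with non-negative Fourier transforms. The Cauchy--Schwarz inequality and $\lambda_0\le C_0$ then give
\begin{equation}\label{eq:lower}
\langle\lambda_0,\phi_H\circ\lambda_0\rangle\ge\frac{\langle\lambda_0,\phi_H\circ1_W\rangle^2}{\langle1_W,\phi_H\circ1_W\rangle}\ge\frac{1-o(1)}{|W|}.
\end{equation}
In the same way, using $g^\star$ in place of $1_W$ and $\int\rho_0g^\star=1$, the second inner product is at least $(1-o(1))/R(g^\star)$. Thus \eqref{eq:P2} holds for large $m$.

\step{Mean and variance of $T$}
Write $\theta=R(\beta)$. By \eqref{eq:P1}, Schur's test and the identity $\int k\,dc_2=\int\Var X(a(x,\cdot))dx$,
\begin{equation}\label{eq:basic}
\theta+\|u\|_\infty\le C\|\beta\|_\infty\le C,\qquad \|u\|_0^2\le C\theta,\qquad 0\le\mu_T-\theta\le CD/m .
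\end{equation}
Put $f=k-\mu_T$ and $w=2(u+\theta-\mu_T)$. The random denominator is removed by the exact identity
\begin{equation}\label{eq:S}
S:=N^2(T-\mu_T)=\iint f\,dXdX=m^2(\theta-\mu_T)+S_0,
\end{equation}
where
\[
S_0=m\bar X(w)+\iint f\,d\bar Xd\bar X .
\]
In particular, $ES=-\mu_T\Var N=O(m\mu_T)$. With $q(y)=k(y,y)+\mu_T$ we have
\begin{equation}\label{eq:wf}
\begin{gathered}
\|w\|_\infty\le C,\qquad \sup_x\int\big(|f(x,y)|+|f(y,x)|\big)\lambda_0(y)dy\le C,\\
|f(x,y)|\le q(x)+q(y),\qquad 0\le q\le CM,\qquad\int q\lambda_0\le CD .
\end{gathered}
\end{equation}
The same bounds hold with $k$ in place of $f$, and they imply $\|k\|_0^2\le CD$. Hence, by \eqref{eq:equiv}, \eqref{eq:P2} and \eqref{eq:basic},
\[
\Sigma^2:=m^2D+m^3\|w\|_0^2\asymp m^4\sigma_T^2 .
\]

We use the diagram formula of \cite{LS}. For $n\ge2$, the $n$th cumulant of $S_0$ is
\begin{equation}\label{eq:diagram}
\kappa_n(S_0)=\sum_{j=0}^n\binom nj\sum_\pi\mathcal I_{j,\pi},\qquad
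\mathcal I_{j,\pi}=m^j\int w^{\otimes j}\otimes f^{\otimes(n-j)}\prod_{B\in\pi}c_{|B|}(dx_B).
\end{equation}
Here $\pi$ runs over the partitions of the $2n-j$ variables that have no singletons and whose graph is connected. The vertices of this graph are the blocks of $\pi$. Each factor $f$ is an edge joining the blocks of its two variables, and loops and multiple edges are allowed.

For $n=2$ the formula reads
\[
\Var S=m^2\Var X(w)+2m^2\|f\|_\Gamma^2+2m\int w\otimes f\,dc_3+\int f\otimes f\,dc_4 .
\]
Since $\|q\|_0^2\le CMD$, (A.2) and the Cauchy--Schwarz inequality bound the last two terms by
\[
Cm^2\|w\|_0\sqrt{MD}+CmMD\le C\Sigma^2\sqrt{M/m}.
\]
The first two terms form the square of a seminorm of the pair $(w,f)$. This seminorm equals $m^2\sigma_T$ at $(2u,k)$, and it is at most $C(m^{1/2}D+m\mu_T)$ at $(w-2u,f-k)$. Consequently
\begin{equation}\label{eq:meanvar}
\frac{|ES|}{m^2\sigma_T}+\Big|\frac{\Var S}{m^4\sigma_T^2}-1\Big|\le C\big(\mu_TD^{-1/2}+\sqrt{M/m}\big).
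\end{equation}

Let $V=(S-ES)/\sqrt{\Var S}$. When $N>0$ we have $(T-\mu_T)/\sigma_T=(m/N)^2S/(m^2\sigma_T)$. Chebyshev's inequality gives $P(|N/m-1|>m^{-1/3})\le Cm^{-1/3}$. Also,
\[
\sup_t\big|\Phi((1+\eta)t+\eta')-\Phi(t)\big|\le C(|\eta|+|\eta'|)\qquad\text{for }|\eta|\le1/2 .
\]
Bracketing each of the two distribution functions by the other and using \eqref{eq:meanvar}, we obtain
\begin{equation}\label{eq:transfer}
|\Delta_m-d_K(V)|\le C\big(\mu_TD^{-1/2}+\sqrt{M/m}+m^{-1/3}\big).
\end{equation}

\step{Higher-order cumulants}
Bounding cumulants along spanning trees is a standard device, see \cite{FMN}. Here each edge outside the tree, after the first, gains a factor $M/m$. This offsets the number of diagrams up to order $m/M$.

\begin{lemma}\label{lem:cum}
Let $w$ and $f$ be any functions satisfying \eqref{eq:wf}, with $M\le m$. Under (A.2), $|\kappa_n(S_0)|\le C_n\Sigma^2m^{n-2}$ for $n\ge2$, with $C_n$ independent of $m$. Under (A.2$'$) one may take $C_n=C^nn!$ for $n\le m/M$.
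\end{lemma}

\begin{proof}
Fix a term of \eqref{eq:diagram} and a spanning tree of its graph. The number of edges outside the tree is $l=n-j-|\pi|+1$, and $0\le l\le n$. Put $\gamma_\pi=\prod_{B\in\pi}\gamma_{|B|}$. If $\varphi\ge0$ is a function of a single variable, then
\begin{equation}\label{eq:tree}
\int\varphi\prod_{\text{tree edges}}|f|\ \prod_{B\in\pi}d|c_{|B|}|\le C^n\gamma_\pi m^{|\pi|}\int\varphi\lambda_0 .
\end{equation}
To see this, root the tree at the block containing the variable of $\varphi$. A leaf $B$ other than the root enters the integrand through one variable of one factor $|f|$. By (A.2) and \eqref{eq:wf}, integrating it out gives at most $C\gamma_{|B|}m$. Remove the leaves in turn, and finally apply (A.2) to the root.

Suppose $l\ge1$. Bound one edge outside the tree by $q(x)+q(y)$, the other $l-1$ by $CM$, and each $w$ by $\|w\|_\infty$. Since $j+|\pi|=n-l+1$, \eqref{eq:tree} gives
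\begin{equation}\label{eq:l1}
|\mathcal I_{j,\pi}|\le C^n\gamma_\pi\|w\|_\infty^j\,m^nD\,(M/m)^{l-1}.
\end{equation}
Suppose $l=0$. There are no singletons, so $2(n-j+1)\le2n-j$, that is, $j\ge2$. Apply $|w(x)w(y)|\le w(x)^2+w(y)^2$ to two of the factors $w$. Then
\begin{equation}\label{eq:l0}
|\mathcal I_{j,\pi}|\le C^n\gamma_\pi\|w\|_\infty^{j-2}\,m^{n+1}\|w\|_0^2 .
\end{equation}
These bounds prove the first assertion.

The sum of $\prod_B|B|!$ over the partitions of $n'=2n-j$ elements into $i$ blocks is the Lah number $\binom{n'-1}{i-1}n'!/i!$. As $n'-i=n+l-1$, it is at most $4^n(2n)^{n+l-1}$. Under (A.2$'$), the sum of $\gamma_\pi$ for given $j$ and $l$ is therefore at most $C^nn!\,n^{l-1}$. For $l\ge1$ and $n\le m/M$ we have $(nM/m)^{l-1}\le1$. Summing over $j$ and $l$, with the binomial coefficients, costs a factor at most $2^n(n+1)$.
\end{proof}

\step{Asymptotic normality}
Since $\Var S\asymp\Sigma^2\ge m^2D$, Lemma \ref{lem:cum} gives $\kappa_n(V)=O(D^{1-n/2})$ for each $n\ge3$. The method of moments and \eqref{eq:transfer} prove (i).

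For the rate we need the following lemma. Its upper bound is a version of a result of \cite{RSS}, see also \cite{DJS}. Lower bounds from the third cumulant appear, for example, in \cite{NP}. We include a proof.

\begin{lemma}\label{lem:BE}
Let $EV=0$, $\Var V=1$ and $0<\varepsilon\le1/100$. If $|\kappa_n(V)|\le n!\,\varepsilon^{n-2}$ for $3\le n\le\varepsilon^{-2}$, then, with absolute constants,
\[
c|\kappa_3(V)|-C\varepsilon^2\le d_K(V)\le C\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $n_0$ be the largest even integer not exceeding $(8\varepsilon)^{-2}$. Put $P(z)=\sum_{n=2}^{n_0}\kappa_n(V)z^n/n!$ and $e^{P(z)}=\sum_nF_nz^n$. For $|z|\le\sqrt{n_0}$,
\[
|P(z)-z^2/2|\le\tfrac87\varepsilon|z|^3\le|z|^2/7 .
\]
Cauchy's estimate gives $|F_n|\le e^{n_0}n_0^{-n/2}$. Moreover $F_n=EV^n/n!$ for $n\le n_0$. As $n_0$ is even, $Ee^{itV}$ differs from its Taylor polynomial of degree $n_0-1$ by at most $F_{n_0}|t|^{n_0}$. Hence, for $|t|\le\sqrt{n_0}/(2e)$,
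\[
|Ee^{itV}-e^{P(it)}|\le3\big(e|t|/\sqrt{n_0}\big)^{n_0},\qquad
|e^{P(it)}-e^{-t^2/2}|\le2\varepsilon|t|^3e^{-t^2/3}.
\]
Esseen's smoothing inequality on this interval gives $d_K(V)\le C(\varepsilon+2^{-n_0}+n_0^{-1/2})\le C\varepsilon$.

For $|t|\le1$ we have $P(it)=-t^2/2-i\kappa_3(V)t^3/6+O(\varepsilon^2)$, and so
\[
E\sin(tV)=-\kappa_3(V)t^3e^{-t^2/2}/6+O(\varepsilon^2).
\]
Fix a smooth density $\zeta$ supported in $[1/2,1]$, and let $\varphi(y)=\int\sin(ty)\zeta(t)dt$. This is an odd Schwartz function, so $|E\varphi(V)|\le\|\varphi'\|_{L^1}d_K(V)$. Integrating the last display against $\zeta$ gives the lower bound.
\end{proof}

Under (A.2$'$), take $\varepsilon=C_1(D^{-1/2}+\sqrt{M/m})$ with $C_1\ge1$ large. Then $\varepsilon^{-2}\le m/M$, so Lemma \ref{lem:cum} supplies the hypothesis of Lemma \ref{lem:BE}. Since $m^{-1/3}\le m^{-1/4}\le D^{-1/2}+\sqrt{M/m}$, \eqref{eq:transfer} yields
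\begin{equation}\label{eq:BEgeneral}
\Delta_m\le C\big(D^{-1/2}+\sqrt{M/m}\big).
\end{equation}
With $M=D$ this is (ii).

\step{Exact order}
Under the conditions of (iii), \eqref{eq:basic} gives $\mu_T\to0$, $\|w\|_\infty\to0$ and $m\|w\|_0^2=O(D)$. Hence $\Var S\asymp m^2D$.

Take $n=3$ in \eqref{eq:diagram}. By \eqref{eq:l1} and \eqref{eq:l0}, every term is $o(m^3D)$ unless $(j,l)=(0,1)$ or $(2,0)$. In these two cases all blocks are pairs. Let $F$ and $F_0$ be the operators on $L^2(\lambda_0)$ with kernels $f$ and $k$. Then
\[
\kappa_3(S)=8m^3\tr\big[(\Gamma F)^3\big]+6m^4\langle\Gamma w,F\Gamma w\rangle_0+o(m^3D).
\]
The operator $F_0$ is positive semi-definite with bounded norm, and $F-F_0$ has rank at most one and norm $\mu_T$. The second term is therefore at least $-C\mu_Tm^4\|w\|_0^2=-o(m^3D)$. The trace equals $\tr B^3+o(1)$, where $B=\Gamma^{1/2}F_0\Gamma^{1/2}\ge0$. By \eqref{eq:P2},
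\[
\tr B^3\ge(\tr B^2)^2/\tr B\ge cD .
\]
Thus $\kappa_3(V)\ge cD^{-1/2}$. As $D^2=o(m)$, we have $\varepsilon^2=O(1/D)$, and the right side of \eqref{eq:transfer} is $o(D^{-1/2})$. Lemma \ref{lem:BE} now gives $\Delta_m\ge cD^{-1/2}$, and (ii) gives the matching upper bound. \qed

\step{Arbitrary bounded covariates}
For Corollary \ref{cor} it suffices to check \eqref{eq:P1} and \eqref{eq:P2}. The new kernel of $A_L$ has integral one in $x$, and it is at most
\[
C\,1_{\{|Z(x)-Z(y)|\le Cb\}}\big/G\big(B(Z(y),t_0b)\big)\le CM .
\]
The integral of $1/G(B(z,t_0b))$ against $G(dz)$ over any ball of radius $t_0b/2$ is at most one. Covering $B(Z(x),Cb)$ by a bounded number of such balls proves \eqref{eq:P1}. Covering $Z(W)$ by $O(b^{-p})$ of them shows that $A_L$ has squared Hilbert--Schmidt norm $O(b^{-p})=o(D)$. This gives the first half of \eqref{eq:P2}, and also $\|k-k_K\|_0^2=o(D)$. The bound $\|k_K\|_0^2\ge c|H|^{-1/2}$, obtained through \eqref{eq:lower}, did not involve $Z$. So \eqref{eq:P2} holds, and the proofs of (i) and \eqref{eq:BEgeneral} apply. \qed

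\section*{Appendix B - Proof of Theorem \ref{th:student}}
Here $D=M=h^{-d}$. We have $\|\bar K\|_0^2=D\,R(K\circ K)\langle\lambda_0,\phi_H\circ\lambda_0\rangle$, so \eqref{eq:equiv} and \eqref{eq:lower} give $\|\bar K\|_\Gamma^2\asymp D$.

\step{The random partition}
In this step, expectations and $o_P$ refer to the shift and the labels. Put $\eta_j=\xi_j-1/J$ on $W$. A given point misses the cores with probability at most $dr/\ell$. Given the shift, $\eta_j(x)$ has mean zero if $x$ lies in a core, and $\eta_j(x)$ and $\eta_j(y)$ are independent if $|x-y|_\infty>\ell$. Hence
\[
|E\eta_j(x)\eta_j(y)|\le1_{\{|x-y|_\infty\le\ell\}}+dr/\ell .
\]
For any probability measure $\nu$ and any $f$ vanishing outside $W$, it follows that
\begin{equation}\label{eq:colour}
E\big[\nu(\eta_jf)^2\big]\le\Big\{\sup_x\nu(x+[-\ell,\ell]^d)+dr/\ell\Big\}\nu(f^2).
\end{equation}

Let $\Pi_j$ be the orthogonal projection of $L^2(W)$ onto the functions of the form $\xi_j\varphi(Z)$. Then
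\[
\Pi_jf=\xi_j\frac{\nu_Z(\xi_jf)}{\nu_Z(W_j)},\qquad
\|\Pi_jf\|^2=\int\frac{\nu_z(\xi_jf)^2}{\nu_z(W_j)}\,G(dz).
\]
By \eqref{eq:colour}, the event $\nu_z(W_j)<1/(2J)$ has probability at most $C(\omega_\ell(z)+r/\ell)$. On this event the last integrand is at most $\nu_z(f^2)$. Off it, the integrand is at most $C\nu_z(\eta_jf)^2+C\nu_z(f)^2$. Using \eqref{eq:colour} again,
\begin{equation}\label{eq:Pij}
E\|\Pi_jf\|^2\le C\|\Pi f\|^2+C\int_W\big(\omega_\ell(Z)+r/\ell\big)f^2 .
\end{equation}

Let $\mathsf K:L^2(W)\to L^2(\mathbb R^d)$ be convolution with $K_h$. The operator with kernel $a_j$ is $A_j=\mathsf K(\xi_j-\Pi_j)$. It has norm at most one and annihilates functions of $Z$. Therefore $EY_j=m\beta_j$ given the partition, where
\[
\beta_j=A_j\delta=J^{-1}\mathsf K\delta+\mathsf K(\eta_j\delta)-\mathsf K\Pi_j\delta .
\]
Under $H_0$, $\beta_j=0$. In general, apply \eqref{eq:colour} with $\nu(dy)=K_h(x-y)dy$ and integrate in $x$. This gives $E\|\mathsf K(\eta_j\delta)\|^2\le C\{(\ell/h)^d+r/\ell\}\|\delta\|^2$. Since $\Pi\delta=0$, \eqref{eq:Pij} shows that under \eqref{eq:alt}
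\begin{equation}\label{eq:betaj}
\|\beta_j-\delta/J\|=o_P(\|\delta\|).
\end{equation}

Next let $f_x=K_h(x-\cdot)1_W$. The Cauchy--Schwarz inequality gives $\|\Pi f_x\|^2\le\int\omega_h(Z)f_x^2$. By \eqref{eq:Pij} and (A.6), the squared Hilbert--Schmidt norm of $\mathsf K\Pi_j$ has mean
\[
\int E\|\Pi_jf_x\|^2dx\le CD\int_W\big(\omega_h(Z)+r/\ell\big)=o(D).
\]
The kernel $k_{ij}(y,y')=\int a_i(x,y)a_j(x,y')dx$ of $A_i^*A_j$ thus satisfies
\begin{equation}\label{eq:kij}
\|k_{ij}-(\xi_i\otimes\xi_j)\bar K\|_\Gamma^2=o_P(D).
\end{equation}

We now show that
\begin{equation}\label{eq:equalvar}
\|k_{ij}\|_\Gamma^2=J^{-2}\|\bar K\|_\Gamma^2+o_P(D).
\end{equation}
Consider the signed measure
\[
\Xi=m^{-2}\bar K(x,y)\bar K(x',y')\,c_2(dx,dx')\,c_2(dy,dy'),
\]
whose total mass is $\|\bar K\|_\Gamma^2$. By \eqref{eq:kij}, it suffices to evaluate $\int\xi_i(x)\xi_i(x')\xi_j(y)\xi_j(y')\,d\Xi$.

Since $\bar K\le CD$, (A.2) shows that the $(x,y)$-marginal of $|\Xi|$ has density at most $CD\bar K(x,y)$. The set $\{|x-x'|_\infty>r\}$ has $|\Xi|$-measure $o(D)$: bound $\bar K(x',y')$ by $CD$, integrate out $(y,y')$ by (A.2), and use (A.8). The same is true of $\{|y-y'|_\infty>r\}$.

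Distinct cores are more than $r$ apart. So if $|x-x'|_\infty\le r$, then $\xi_i(x)=\xi_i(x')$ unless one of the two points misses the cores, which has probability at most $2dr/\ell$. Up to $o_P(D)$, the integral is therefore $\iint\xi_i(x)\xi_j(y)\varphi(x,y)dxdy$. Here $\varphi$ is the non-random density of the $(x,y)$-marginal of $\Xi$, and $|\varphi|\le CD\bar K$.

Write $\xi_i(x)\xi_j(y)-J^{-2}=\eta_i(x)\xi_j(y)+\eta_j(y)/J$. For fixed $y$, apply \eqref{eq:colour} with $\nu(dx)=(K_h\circ K_h)(x-y)dx$ and $f=\varphi(\cdot,y)/\bar K(\cdot,y)$. This gives
\[
E\Big|\int\eta_i(x)\varphi(x,y)dx\Big|\le CD\{(\ell/h)^d+r/\ell\}^{1/2}=o(D),
\]
uniformly in $y$. The term containing $\eta_j(y)$ is treated symmetrically, and \eqref{eq:equalvar} follows.

\step{Means and covariances}
From now on we condition on the partition. We restrict it to events of probability tending to one on which the $o_P$ terms above are bounded by deterministic $o$ terms. Put $Q_{ij}=\iint k_{ij}\,d\bar Xd\bar X$ for $i\ne j$.

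We have $|a_j|\le CD$, and the integral of $|a_j|$ in either variable is at most $2$. Hence $|k_{ij}|\le CD$, and the integral of $|k_{ij}|$ in either variable is at most $4$. Moreover $k_{ij}$ vanishes outside $W_i\times W_j$. By (A.8),
\[
EQ_{ij}=\int k_{ij}\,dc_2=o(m\sqrt D).
\]
The diagram formula gives
\[
\operatorname{Cov}(Q_{ij},Q_{i'j'})=m^2\langle k_{ij},k_{i'j'}\rangle_\Gamma+m^2\langle k_{ij},k_{j'i'}\rangle_\Gamma+\int k_{ij}\otimes k_{i'j'}\,dc_4 .
\]
The last term is $O(mD^2)=o(m^2D)$. If the two ordered pairs of labels in an inner product differ, one of the measures $c_2$ in it is restricted to points more than $r$ apart. That inner product is then $o(D)$, by the estimate used for $\Xi$. With \eqref{eq:equalvar}, the vector
\[
\big(JQ_{ij}/(m\|\bar K\|_\Gamma)\big)_{i<j}
\]
has mean tending to zero and covariance matrix tending to the identity.

\step{Limit distribution}
Apply Lemma \ref{lem:cum}, with $w=0$ and $q=CD$, to any fixed linear combination of the $k_{ij}$. The $n$th cumulant of the corresponding combination of the normalised $Q_{ij}$ is $O(D^{1-n/2})$ for $n\ge3$. By the Cram\'er--Wold device, the vector converges to a standard normal vector in $\mathbb R^I$. Under $H_0$ we have $U_{ij}=Q_{ij}$, and the continuous mapping theorem proves (i).

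In general,
\[
U_{ij}=m^2\langle\beta_i,\beta_j\rangle+m\bar X(A_j^*\beta_i+A_i^*\beta_j)+Q_{ij}.
\]
The middle term has mean zero and standard deviation at most
\[
Cm^{3/2}\|\delta\|\le CD^{-1/4}\big(m^2\|\delta\|^2+m\sqrt D\big).
\]
By \eqref{eq:betaj},
\[
\frac{JU_{ij}}{m\|\bar K\|_\Gamma}=\frac{m\|\delta\|^2}{J\|\bar K\|_\Gamma}\{1+o_P(1)\}+\frac{JQ_{ij}}{m\|\bar K\|_\Gamma}+o_P(1).
\]
If $\vartheta<\infty$, these variables converge to independent $N(\vartheta/\sqrt I,1)$ variables. If $\vartheta=\infty$, then $J^2U_{ij}/(m^2\|\delta\|^2)\to1$ in probability for all $i<j$, so $\mathcal T\to\infty$. This proves (ii).

For fixed $\delta\ne0$, \eqref{eq:alt} follows from $h\to0$, (A.6) and dominated convergence. Also $\vartheta=\infty$, since $mh^{d/2}\to\infty$. \qed

\section*{Appendix C - Proof of Theorem \ref{th:minimax}}
We use three standard facts about Sobolev spaces, see for example \cite{McL} for the first two. On a bounded Lipschitz domain, $\|f\|_{t,W}\le C\|f\|^{1-t/s}\|f\|_{s,W}^{t/s}$ for $0<t<s$. For $0<t<1/2$, extension by zero satisfies $\|f\|_{t,\mathbb R^d}\le C\|f\|_{t,W}$. For the same $t$, the Sobolev embedding gives $\|f\|_{L^{2d/(d-2t)}}\le C\|f\|_{t,\mathbb R^d}$.

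\step{Upper bound}
Choose $0<t<\min(s,1/2)$ with $d/(2t)\ge q_0$. Since $\epsilon_m=h^s=o(\|\delta\|)$, the first two facts give $h^t\|\delta\|_{t,\mathbb R^d}=o(\|\delta\|)$. The Fourier transform of $K$ satisfies $|1-\hat K(v)|\le C|v|^t$. Hence
\[
\|K_h\circ\delta-\delta\|\le Ch^t\|\delta\|_{t,\mathbb R^d}=o(\|\delta\|).
\]
By H\"older's inequality, $\omega_\ell\le1$, \eqref{eq:omega} and the third fact,
\[
\int_W\omega_\ell(Z)\delta^2\le\Big(\int_W\omega_\ell(Z)^{q_0}\Big)^{2t/d}\|\delta\|_{L^{2d/(d-2t)}}^2\le C\ell^{2t}\|\delta\|_{t,\mathbb R^d}^2=o(\|\delta\|^2).
\]
So \eqref{eq:alt} holds. Finally $mh^{d/2}\|\delta\|^2=\|\delta\|^2/\epsilon_m^2\to\infty$, and Theorem \ref{th:student}(ii) applies with $\vartheta=\infty$.

\step{Lower bound}
We use the random-sign method of \cite{IS}, with perturbations orthogonal to all functions of $Z$. On a small open subset of $W$, complete $Z$ to a $C^\infty$ diffeomorphism $\Psi$ whose first $p$ coordinates are $Z$. Inside a fixed closed cube in its image, choose $\asymp h^{-d}$ disjoint cubes $v_i+(0,h)^d$. Take a non-zero $\zeta\in C_c^\infty((0,1)^d)$ whose integral in the last coordinate vanishes identically. Put
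\[
\delta_i(x)=\zeta\big((\Psi(x)-v_i)/h\big)\,|\det\Psi'(x)| .
\]
These functions have disjoint supports, and $\|\delta_i\|^2\asymp h^d$. A change of variables gives $\int\delta_i\varphi(Z)=0$ for every bounded $\varphi$, so $\Pi\delta_i=0$.

For signs $e_i=\pm1$ let $\lambda_0=|W|^{-1}+\tau h^s\sum_ie_i\delta_i$. For small $\tau$ this is a density bounded by $2/|W|$. Its departure from the model is $\delta=\tau h^s\sum_ie_i\delta_i$, and $\|\delta\|\asymp\tau\epsilon_m$. For a fixed integer $n>s$ we have $\|\delta\|_{n,W}=O(\tau h^{s-n})$. Interpolation gives $\|\delta\|_{s,W}\le C\tau\le1$.

Let $\mathcal L$ be the average, over all signs, of the Poisson likelihood ratios with respect to the intensity $m/|W|$. The exponential formula for Poisson processes gives, under the homogeneous law,
\[
E\mathcal L^2=\prod_i\cosh\big(m|W|\tau^2h^{2s}\|\delta_i\|^2\big)\le\exp\big(C\tau^4m^2h^{4s+d}\big)=e^{C\tau^4}.
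\]
The average rejection probability of any test over these alternatives therefore exceeds its rejection probability under the homogeneous law by at most $(E\mathcal L^2-1)^{1/2}\le C\tau^2$. The same bound then holds for at least one choice of signs. \qed

\end{document}
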